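\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
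\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\Sq}[1]{\|#1\|_{\mathcal{S}^q}^q}

\title{On the Global Minimizers of Regularized Deep Linear Networks: Symmetry Breaking and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight decay is often applied to data with symmetries, such as augmented samples, stationary signals, or independent tasks. For whitened inputs, a theorem of Kamber and Parhi gives an $\ell^2$-regularized deep linear network a unique end-to-end minimizer for all but finitely many regularization parameters. A unique minimizer inherits every symmetry of the data. In this paper, we show that this picture fails at every depth $L\ge3$ once the inputs are not exactly white, and we determine for which symmetries it fails. Generic invariant data are guaranteed to have a unique, equivariant minimizer if and only if the group acts on the outputs without repeated irreducible components, or by scalars. For every other action, there is an open set of invariant data on which \emph{no global minimizer is equivariant}, however wide the network. For random multichannel stationary data, the probability that some minimizer is a convolution decays exponentially in the signal length. Furthermore, with an input covariance arbitrarily close to the identity, the optimal predictor for two independent tasks can devote nearly half of its squared norm to coupling them, and every compact real algebraic set occurs as a union of components of the set of minimizers. In the same regime, the optimal loss per copy for many independent copies of one task is uncomputable.
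\end{abstract}
\textbf{Keywords:} weight decay, deep linear networks, uniqueness, equivariance, data augmentation, symmetry breaking, Schatten norm

\section{Introduction}

Weight decay changes which functions a network prefers, and the preference depends on depth. In a linear network with $L$ layers, it penalizes the end-to-end matrix by its Schatten-$2/L$ quasi-norm \citep{shang,dai}. The penalty is convex for $L\le2$, so a squared-error loss with full-rank input covariance has a single end-to-end minimizer. For $L\ge3$ the penalty is nonconvex, and it is no longer clear that the data determine the optimal function.

\citet{kp} asked whether they do, and answered the question for deep matrix factorization. The minimizer shrinks each singular value of the target separately, and it is unique unless a singular value equals an explicit threshold. They proposed this as a first step toward understanding how rich the set of optimal functions of a regularized network can be. Their model is a deep linear network with whitened inputs. Without regularization, any full-rank input covariance can be absorbed into the first layer. With weight decay it cannot, because doing so changes the penalty.

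In this paper, we study arbitrary full-rank covariances. A classical convexity argument still gives uniqueness outside a null set (Remark~\ref{rem:generic}). However, structured data are themselves a null set. Augmenting a sample by a group, observing a stationary signal, and training on independent tasks all place the moments of the data in a proper subspace. On such data, uniqueness has a concrete consequence. A unique minimizer is equivariant: it is a convolution for stationary signals, and it solves independent tasks separately. We show that three layers are enough to destroy this property, and that the set of minimizers can then be very complicated.

Section~\ref{sec:setup} reformulates the problem and Section~\ref{sec:main} contains the main results. Section~\ref{sec:discussion} discusses their mechanism and limits, and Section~\ref{sec:conclusion} concludes.

\subsection{Contributions}

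The following results hold for the squared-error loss, for every $L\ge3$, and for all hidden widths that impose no rank constraint.

\begin{itemize}
\item We give an exact criterion for symmetry breaking (Theorem~\ref{thm:dichotomy}). If the output representation is multiplicity-free or scalar, generic invariant data have a unique, equivariant minimizer. For every other output representation, no minimizer is equivariant on some open set of invariant data.

\item Symmetry breaking is typical for long random stationary signals. With at least two output channels and six input channels, the minimizer is unique only with exponentially small probability (Corollary~\ref{cor:random}). Symmetry breaking also occurs in networks with activations such as $\tanh$ (Corollary~\ref{cor:nonlinear}).

\item Approximate whitening does not prevent it. At any condition number above one, nearly half of the squared norm of every minimizer can map the inputs of one task to the outputs of an independent task (Theorem~\ref{thm:tasks}).

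\item At any condition number above one, every compact real algebraic set is homeomorphic to a union of connected components of the set of end-to-end minimizers of some instance (Theorem~\ref{thm:universal}).

\item For $k$ independent copies of a task, no algorithm approximates the limit of the optimal loss per copy as $k\to\infty$ (Theorem~\ref{thm:uncomputable}). For whitened inputs, this limit is just the optimal loss of one copy.
\end{itemize}

All of these are statements about global minimizers. We do not analyze training dynamics.

\subsection{Related Work}

\paragraph{Regularized Deep Linear Networks}
The closest work is that of \citet{kp}. \citet{chen} classified the critical points of the same whitened problem. \citet{ziyin} described the global minimizers for a scalar output in terms of ridge regression, and Theorem~\ref{thm:ridge} can be read as a vector-valued version of that description. \citet{ladewig} computed phase transitions and Hessian spectra when the input covariance is aligned with the cross-covariance. All of these settings satisfy the commutation hypothesis of Theorem~\ref{thm:commuting}. The phenomena we find require its failure.

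\paragraph{Learning Symmetries from Data}
\citet{duan} showed that augmentation and hard-wired invariance lead to the same optimum in rank-constrained linear networks. Invariance is the trivial action on the outputs, which lies on the positive side of our criterion. \citet{nordenfors} showed that equivariant stationary points can be unstable under augmented training. Low-rank bias is also known to defeat the symmetric neural collapse configuration, with ReLU layers \citep{sukenik} and with the cross-entropy loss \citep{garrod}. Here the network is linear, the loss is quadratic, and we classify all output representations.

\paragraph{Orthogonality Constraints}
Our reformulation minimizes a sum of different quadratic forms over orthonormal vectors, a problem studied by \citet{bolla}. In quantum information, this is optimization over projective measurements. Our examples adapt the standard fact that an auxiliary system enlarges the set of achievable measurements \citep{oszmaniec}. The universality theorem is in the spirit of \citet{mnev} and \citet{reineke}. The uncomputability theorem uses $\mathrm{MIP}^*=\mathrm{RE}$ \citep{ji} and the passage from games to projective packings of graphs \citep{mrv}; see \citet{mss} for a robust reduction of this kind. Our part is to realize these problems inside a deep linear network.

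\section{Notation, Preliminaries, and Problem Setup}
\label{sec:setup}

We write $[m]:=\{1,\dots,m\}$, $\otimes$ for the Kronecker product, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or spectral norm. Projections are orthogonal, and representations are real and orthogonal. We fix $L\ge3$ and put
\[
q:=\frac2L,\qquad \gamma:=\frac1{L-1},\qquad \Sq{\M}:=\sum_i\sigma_i(\M)^q .
\]

\subsection{Problem Setup}

Let $(\bo x,\bo y)\in\R^{d_0}\times\R^{d_L}$ follow an empirical or population distribution with $\Sig:=\mathbb E\,\bo x\bo x^\top\succ0$ and $\bC:=\mathbb E\,\bo y\bo x^\top$. The training objective is
\begin{equation}\label{eq:loss}
\mathcal L(\bo w):=\mathbb E\|\bo y-\W_L\cdots\W_1\bo x\|^2+\frac\lambda L\sum_{i=1}^L\|\W_i\|_F^2,
\end{equation}
where $\lambda>0$, $\W_i\in\R^{d_i\times d_{i-1}}$, and $d_i\ge\min\{d_0,d_L\}$. The minimum of $\frac1L\sum_i\|\W_i\|_F^2$ over the factorizations of $\M$ equals $\Sq\M$ \citep{shang,dai}. Hence the products of the global minimizers of \eqref{eq:loss} form the set
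\begin{equation}\label{eq:F}
S:=\argmin_{\M}F(\M),\qquad F(\M):=\tr(\M\Sig\M^\top)-2\tr(\M\bC^\top)+\lambda\Sq\M .
\end{equation}
We have dropped the constant $\mathbb E\|\bo y\|^2$, so $F(\bo0)=0$. We call $(\Sig,\bC,\lambda)$ an \emph{instance} and the elements of $S$ its \emph{minimizers}. Deep matrix factorization is the case $\Sig=\I$.

The function $F$ is jointly continuous in $\M$ and the instance, and it is coercive locally uniformly in the instance. Thus $\min F$ is continuous in the instance, and along a convergent sequence of instances the minimizers are bounded and accumulate only at minimizers. The same holds for minimization over a fixed linear subspace. We refer to this as \emph{stability}.

\begin{definition}
Let a compact group $\Gamma$ act on the inputs by $\rho_0$ and on the outputs by $\rho$. A matrix $\M$ is \emph{equivariant} if $\rho(g)\M=\M\rho_0(g)$ for all $g$. An instance is \emph{invariant} if $\Sig$ commutes with $\rho_0$ and $\bC$ is equivariant. The representation $\rho$ is \emph{multiplicity-free} if no real irreducible representation occurs in it twice. It is \emph{scalar} if $\rho(g)\in\{\I,-\I\}$ for all $g$.
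\end{definition}

Augmenting a dataset over all of $\Gamma$ produces an invariant instance. Conversely, every invariant instance arises by augmenting the $d_0$ inputs $\sqrt{d_0}\,\Sig^{1/2}\bo e_i$, labeled without noise by the equivariant map $\bC\Sig^{-1}$. For invariant instances, ``open'' and ``almost every'' refer to the linear space that they span. On such an instance $F(\rho(g)\M\rho_0(g)^\top)=F(\M)$, so a unique minimizer is equivariant.

We now reformulate \eqref{eq:F}. Put $c:=(L-1)(\lambda/L)^{1+\gamma}$. For $0<\tau<\infty$, define
\begin{equation}\label{eq:H}
\bR(\tau):=\bC(\Sig+\tau\I)^{-1},\qquad
\bH(\tau):=c\tau^{-\gamma}\I-\bR(\tau)\bC^\top,\qquad
\sigma(\tau):=\sqrt{c\gamma\tau^{-1-\gamma}},
\end{equation}
and set all three to zero at $\tau=\infty$. The matrix $\bR(\tau)$ is the ridge regression solution, and $\sigma$ is a bijection from $(0,\infty]$ to $[0,\infty)$.

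\begin{definition}
A \emph{resolution} is a family $\bPi=(\bPi_\tau)_{\tau\in(0,\infty]}$ of mutually orthogonal projections of $\R^{d_L}$ that sum to $\I$. Its cost and its predictor are
\[
E(\bPi):=\sum_\tau\tr\bigl(\bPi_\tau\bH(\tau)\bigr),\qquad \M_{\bPi}:=\sum_\tau\bPi_\tau\bR(\tau).
\]
We write $\bPi(\M)$ for the resolution with $\M\M^\top=\sum_\tau\sigma(\tau)^2\,\bPi_\tau(\M)$.
\end{definition}

\begin{theorem}\label{thm:ridge}
We have $\min F=\min E$. The maps $\M\mapsto\bPi(\M)$ and $\bPi\mapsto\M_{\bPi}$ are mutually inverse bijections between $S$ and the optimal resolutions. On an invariant instance, $\M\in S$ is equivariant if and only if every $\bPi_\tau(\M)$ commutes with $\rho$.
\end{theorem}

\begin{proof}
Bounding the strictly concave function $z\mapsto\lambda z^{1/L}$ by its tangent of slope $\tau$, as in reweighted least squares \citep{mohan}, gives
\begin{equation}\label{eq:tangent}
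\lambda t^q\le\tau t^2+c\tau^{-\gamma}\qquad(t\ge0),
\end{equation}
with equality exactly at $t=\sigma(\tau)$. For a unit vector $\bu$, completing the square gives
\begin{equation}\label{eq:square}
\bo m^\top(\Sig+\tau\I)\bo m-2\bu^\top\bC\bo m+c\tau^{-\gamma}
=\bu^\top\bH(\tau)\bu+\bigl\|(\Sig+\tau\I)^{1/2}(\bo m-\bR(\tau)^\top\bu)\bigr\|^2 .
\end{equation}
For an orthonormal basis $(\bu_i)$ of $\R^{d_L}$, put $\bo m_i:=\M^\top\bu_i$. Jensen's inequality gives $\bu_i^\top(\M\M^\top)^{q/2}\bu_i\le\|\bo m_i\|^q$. Therefore
\begin{equation}\label{eq:jensen}
F(\M)\le\sum_i\bigl(\bo m_i^\top\Sig\bo m_i-2\bu_i^\top\bC\bo m_i+\lambda\|\bo m_i\|^q\bigr),
\end{equation}
with equality exactly when every $\bu_i$ is an eigenvector of $\M\M^\top$.

Given $\M$, take a basis adapted to $\bPi(\M)$. Vectors with $\tau=\infty$ have $\bo m_i=\bo0$ and contribute nothing. Both \eqref{eq:tangent} and \eqref{eq:jensen} are equalities. Hence \eqref{eq:square} gives $F(\M)\ge E(\bPi(\M))$, with equality exactly when $\M=\M_{\bPi(\M)}$.

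Given $\bPi$, take a basis adapted to $\bPi$ and let $\M=\M_{\bPi}$. Now the squares in \eqref{eq:square} vanish. Hence $F(\M_{\bPi})\le E(\bPi)$, with equality exactly when $\bPi=\bPi(\M_{\bPi})$. These two facts prove the first two claims.

If $\M$ is equivariant, then $\M\M^\top$ and its spectral projections commute with $\rho$. The converse holds because every $\bR(\tau)$ is equivariant.
\end{proof}

\begin{remark}
A minimizer splits the output space into orthogonal subspaces and fits each by ridge regression with its own parameter. The subspaces interact only through their orthogonality.
\end{remark}

\section{Uniqueness and Symmetry of the End-to-End Minimizer}
\label{sec:main}

\subsection{Commuting Data}

We begin with the case in which the problem separates into scalar problems.

\begin{theorem}\label{thm:commuting}
Suppose that the matrices $\bC(\Sig+\tau\I)^{-1}\bC^\top$, $\tau>0$, commute with one another. Then $|S|=1$ for all but finitely many $\lambda$. This applies to every invariant instance with a multiplicity-free output representation.
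\end{theorem}

\begin{proof}
Let $(\bu_a)$ be a common orthonormal eigenbasis, and put $h_a(\tau):=\bu_a^\top\bH(\tau)\bu_a$. Then
\[
E(\bPi)=\sum_a\sum_\tau\|\bPi_\tau\bu_a\|^2h_a(\tau)\ge\sum_a\min_{\tau\in(0,\infty]}h_a(\tau).
\]
If each $h_a$ has a unique minimizer $\tau_a$, equality holds exactly when $\bPi_{\tau_a}\bu_a=\bu_a$ for all $a$. This determines $\bPi$.

The function $c\mapsto\min_\tau h_a(\tau)$ is concave, and each minimizing $\tau$ provides the supergradient $\tau^{-\gamma}$. Hence $\tau_a$ is unique for all but countably many $c$. The exceptional set is semialgebraic because $\gamma$ is rational, so it is finite.

Finally, a symmetric matrix that commutes with a multiplicity-free representation is a multiple of the identity on each irreducible summand. All such matrices commute.
\end{proof}

\begin{remark}\label{rem:generic}
Two standard arguments complete the positive picture. First, $\bC\mapsto-\min F$ is convex and has $2\M$ as a subgradient for each $\M\in S$. Convex functions are differentiable almost everywhere, so $|S|=1$ for almost every $\bC$. Second, minimum-norm factorizations of one matrix are balanced and differ only by orthogonal changes of the hidden bases. These are isometries that preserve $\mathcal L$. Thus, when $|S|=1$, all global minimizers of $\mathcal L$ have the same Hessian spectrum; compare \citet{kp} and \citet{xu}.
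\end{remark}

\subsection{An Exact Criterion for Symmetry Breaking}

Our construction starts from a scalar problem with four tied minimizers. The following lemma is proved by Gaussian quadrature in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:wells}
There are distinct $s_1,s_2,s_3>0$ and weights $\alpha_1,\alpha_2,\alpha_3>0$ such that
\[
h(\tau):=c\tau^{-\gamma}-\sum_{i=1}^3\frac{\alpha_i}{s_i+\tau}
\]
is nonnegative on $(0,\infty]$ and vanishes exactly at $1,2,3,\infty$.
\end{lemma}

If $\rho$ is neither multiplicity-free nor scalar, it contains a subrepresentation of one of the forms
\begin{equation}\label{eq:V}
V=\pi\oplus\pi\ \text{ with }\dim\pi\ge2,\qquad\text{or}\qquad
V=\pi\oplus\pi\oplus\pi'\ \text{ with }\dim\pi=1,\ \pi'\not\cong\pi,
\end{equation}
where $\pi$ and $\pi'$ are irreducible. Indeed, some $\pi$ is repeated, and a sum of copies of a one-dimensional representation is scalar.

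\begin{theorem}\label{thm:dichotomy}
Let $\Gamma$ be a compact group with output representation $\rho$.
\begin{enumerate}
\item[(i)] If $\rho$ is multiplicity-free or scalar, then for every $\rho_0$, almost every invariant instance has a unique minimizer, and this minimizer is equivariant.
\item[(ii)] Otherwise, let $V$ be as in \eqref{eq:V} and let $\rho_0$ contain three copies of $V$. Then there is a nonempty open set of invariant instances on which no minimizer is equivariant. In particular, $|S|>1$ on this set.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The multiplicity-free case follows from Theorem~\ref{thm:commuting} and Fubini's theorem. If $\rho$ is scalar, every projection commutes with it, so every minimizer is equivariant by Theorem~\ref{thm:ridge}. The convexity argument of Remark~\ref{rem:generic} then applies within the subspace of equivariant matrices.

(ii) By stability, it suffices to construct one instance. We may also assume that the output space is $V$ and the input space is $V^3$. Indeed, on the remaining coordinates we extend $\bC$ by zero and $\Sig$ by an identity block. Deleting the corresponding rows and columns of $\M$ does not increase any singular value, and it strictly lowers the quadratic term unless they already vanish.

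\emph{Step 1: a problem with four labels.} Put $k:=\dim\pi$ and identify $\pi\oplus\pi$ with $\R^2\otimes\R^k$, where $\Gamma$ acts on the second factor. For $j\in[3]$, define
\[
\bo v_j:=\bigl(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3\bigr),\qquad
\bo Z_j:=2\bo v_j\bo v_j^\top-\I_2,\qquad
\bo B_j:=\bigl(\tfrac34\I_2-\bo Z_j\bigr)\otimes\I_k .
\]
Extend $\bo B_j$ by zero on $\pi'$ if it is present, and put $\bo B_\infty:=\bo0$. For $i\ne j$, we have $\langle\bo v_i,\bo v_j\rangle=-\frac12$ and $\tr(\bo Z_i\bo Z_j)=-1$, and $\bo Z_i-\bo Z_j$ has eigenvalues $\pm\sqrt3$. For a resolution supported on $\{1,2,3,\infty\}$, let $E_0(\bPi):=\sum_j\tr(\bPi_j\bo B_j)$.

Suppose that $\bPi$ commutes with $\rho$. Then it preserves $\pi\oplus\pi$ and splits it into at most two nonzero subspaces. If their labels are $i\ne j$, the cost is at least $\tr\bo B_j$ plus the sum of the negative eigenvalues of $\bo B_i-\bo B_j$. This bound is $(\frac32-\sqrt3)k$ for two finite labels and $-k/4$ for $j=\infty$. It also covers the case in which one subspace is zero. Hence
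\begin{equation}\label{eq:classical}
E_0(\bPi)\ge-k/4\qquad\text{whenever $\bPi$ commutes with $\rho$.}
\end{equation}

We next find a resolution $\bPi^*$ with $E_0(\bPi^*)<-k/4$. Suppose first that $k\ge2$. Identify $\R^2\otimes\R^2\subseteq V$ with the $2\times2$ matrices, on which $\bo Z_j\otimes\I$ acts by left multiplication. The three matrices $\X_j:=(\bo Z_j+\I_2/\sqrt2)/\sqrt3$ are orthonormal and satisfy $\langle\X_j,\bo Z_j\X_j\rangle=2\sqrt2/3$. Give $\X_j$ the label $j$. Also give the label $1$ to $\bo v_1\otimes\R^{k-2}$, in the unused coordinates, and give the label $\infty$ to the rest. The cost is
\[
\frac94-2\sqrt2-\frac{k-2}4<-\frac k4 .
\]
If $k=1$, take a unit vector $\bo e$ in $\pi'$. The three vectors $\sqrt{2/3}\,\bo v_j+\sqrt{1/3}\,\bo e$ are orthonormal. Giving them the labels $j$, and the rest the label $\infty$, costs $-\frac12<-\frac14$.

\emph{Step 2: the data.} Take $s_i$ and $\alpha_i$ from Lemma~\ref{lem:wells}. The Cauchy matrix $[1/(s_i+j)]$ is invertible. Hence there are linear combinations $\bo D_i$ of the $\bo B_j$ such that
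\[
\bo D(\tau):=\sum_{i=1}^3\frac{\bo D_i}{s_i+\tau}\qquad\text{satisfies}\qquad \bo D(j)=\bo B_j\quad(j=1,2,3,\infty).
\]
For small $\epsilon>0$, the matrices $\bP_i:=\alpha_i\I-\epsilon\bo D_i$ are positive definite and commute with $\rho$. Thus
\[
\Sig:=\diag(s_1\I,s_2\I,s_3\I),\qquad \bC:=\bigl[\bP_1^{1/2}\ \ \bP_2^{1/2}\ \ \bP_3^{1/2}\bigr]
\]
define an invariant instance with $\bH(\tau)=h(\tau)\I+\epsilon\bo D(\tau)$. In particular, $\min E\le\epsilon E_0(\bPi^*)$.

\emph{Step 3: comparison.} Suppose that equivariant minimizers exist along a sequence $\epsilon\to0$. Their resolutions commute with $\rho$ and have nonpositive cost. Since $h\ge0$ and $\bo D$ is bounded, every label $\tau$ that they use satisfies $h(\tau)=O(\epsilon)$. Since $h(\tau)\to\infty$ as $\tau\to0$, these labels approach $\{1,2,3,\infty\}$. Merge the projections whose labels are near the same one of these four points. Continuity of $\bo D$ on $(0,\infty]$ and \eqref{eq:classical} give $\min E\ge\epsilon(-k/4-o(1))$. This contradicts Step~2.
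\end{proof}

\subsection{Stationary Signals and Nonlinear Activations}

Let $\mathbb Z_n$ act by cyclic shifts on signals of length $n$, with $a$ input channels and $b$ output channels. The equivariant maps are the convolutions. For $b=1$ the output representation is multiplicity-free. By Theorem~\ref{thm:commuting}, the minimizer is then a convolution for all stationary data and all but finitely many $\lambda$. A second output channel can reverse this conclusion for most data.

In the Fourier basis, stationary moments are block diagonal. For each frequency $0<f<n/2$, the block consists of a positive definite Hermitian matrix $\Sig_f\in\mathbb C^{a\times a}$ and a matrix $\bC_f\in\mathbb C^{b\times a}$.

\begin{corollary}\label{cor:random}
Let $a\ge6$ and $b\ge2$, and let $\Lambda\subset(0,\infty)$ be compact. Draw the blocks $(\Sig_f,\bC_f)$, $0<f<n/2$, independently from a fixed distribution with full support, and choose the remaining blocks arbitrarily. There are $A,\beta>0$, independent of $n$, such that the following holds with probability at least $1-Ae^{-\beta n}$. For every $\lambda\in\Lambda$, no minimizer is a convolution, and $|S|>1$.
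\end{corollary}

\begin{proof}
At each frequency $0<f<n/2$, the equivariant maps are the complex-linear maps $\mathbb C^a\to\mathbb C^b$. These are also the equivariant maps for the circle group acting by complex scalars. Theorem~\ref{thm:dichotomy}(ii) for that group gives an open set of one-block instances on which some real-linear map is strictly better than every complex-linear map.

The scaling $(\bC,\lambda)\mapsto(t\bC,t^{2-q}\lambda)$ multiplies minimizers by $t$, so every value of $\lambda$ occurs in such an open set. By compactness, $\Lambda$ is covered by finitely many intervals $\Lambda_i$, each with a nonempty open set $O_i$ of blocks that have this property for all $\lambda\in\Lambda_i$. Each $O_i$ has positive probability. Except with exponentially small probability, each therefore contains a sampled block.

The function $F$ is additive over the blocks of a block-diagonal map. On this event, any convolution is strictly improved by changing one of its blocks.
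\end{proof}

Because the conclusion of Theorem~\ref{thm:dichotomy}(ii) is stable, it passes to nonlinear networks on inputs of small amplitude.

\begin{corollary}\label{cor:nonlinear}
Take a compactly supported invariant distribution and a parameter $\lambda$ for which no element of $S$ is equivariant. Let $\phi$ be continuous with $\phi(0)=0$ and $\phi'(0)=1$. Train $f_{\bo w}(\bo x):=\W_L\phi(\cdots\phi(\W_1\bo x))$ on $(\delta\bo x,\delta\bo y)$ with regularization parameter $\delta^2\lambda$. There is $\delta_0>0$, independent of the hidden widths, such that no global minimizer is an equivariant function when $0<\delta<\delta_0$.
\end{corollary}

\begin{proof}
After division by $\delta^2$, the objective is \eqref{eq:loss} with the linear network replaced by $f_{\bo w}(\delta\bo x)/\delta$. Comparison with $\bo w=\bo0$ confines its minimizers, and those of \eqref{eq:loss}, to the ball $\|\bo w\|^2\le L\,\mathbb E\|\bo y\|^2/\lambda$.

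On bounded intervals, $|\phi(\delta z)/\delta-z|\le o(1)|z|$. Induction over the layers shows that $f_{\bo w}(\delta\bo x)/\delta\to\W_L\cdots\W_1\bo x$, uniformly over this ball, over bounded $\bo x$, and over the widths. Hence the products of the minimizers accumulate in $S$ as $\delta\to0$. A limit of equivariant functions is equivariant, and $S$ has no such element.
\end{proof}

Any nonzero value of $\phi'(0)$ can be absorbed into $\lambda$, so GELU and SiLU are covered as well.

\subsection{Almost White Inputs}

The construction above does not control the condition number of $\Sig$. One might therefore expect the uniqueness theorem of \citet{kp} to persist for well-conditioned data. The next lemma shows that two nearby eigenvalues already suffice to impose arbitrary orthogonality constraints on the minimizers.

\begin{lemma}\label{lem:packing}
Let $\kappa\in(1,2]$, $\lambda>0$, and $\tau_0\in(\frac1{L-2},\frac\kappa{L-2})$. Let $\R^d=K_1\oplus\dots\oplus K_m$ be a direct sum, not necessarily orthogonal. For all distinct $\tau_1,\dots,\tau_m$ close enough to $\tau_0$, there are $\bP_1,\bP_2\succ0$ such that the instance
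\[
\Sig=\diag(\I_d,\kappa\I_d),\qquad\bC=\bigl[\bP_1^{1/2}\ \ \bP_2^{1/2}\bigr]
\]
has the following properties.
\begin{enumerate}
\item[(a)] $\bH(\tau_j)\succeq0$ has kernel $K_j$, and $\bH(\tau)\succ0$ for every other finite $\tau$.
\item[(b)] The minimizers correspond bijectively to the tuples of mutually orthogonal subspaces $U_j\subseteq K_j$. The minimizer of a tuple is $\sum_j\bPi_{U_j}\bR(\tau_j)$, where $\bPi_{U_j}$ projects onto $U_j$. Its nonzero singular values are the $\sigma(\tau_j)$, with multiplicities $\dim U_j$.
\item[(c)] $\bP_1$ and $\bP_2$ commute with every orthogonal map that preserves each $K_j$. They converge to positive multiples of $\I$ as all $\tau_j\to\tau_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi(\tau):=c\tau^{-\gamma}(1+\tau)(\kappa+\tau)$. For data of the stated form,
\begin{equation}\label{eq:pencil}
(1+\tau)(\kappa+\tau)\bH(\tau)=\psi(\tau)\I-(\kappa+\tau)\bP_1-(1+\tau)\bP_2 .
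\end{equation}
We have
\[
\psi''(\tau)=c\tau^{-\gamma-2}\bigl[(2-\gamma)(1-\gamma)\tau^2-\gamma(1-\gamma)(1+\kappa)\tau+\gamma(1+\gamma)\kappa\bigr].
\]
The quadratic has negative discriminant, since $\gamma(1-\gamma)(1+\kappa)^2\le\frac94<4(2-\gamma)(1+\gamma)\kappa$. Thus $\psi''>0$.

The choice of $\tau_0$ places $\gamma/\tau_0$ strictly between $1/(\kappa+\tau_0)$ and $1/(1+\tau_0)$. The same is then true of
\[
\frac{\psi'(\tau_0)}{\psi(\tau_0)}=\frac1{1+\tau_0}+\frac1{\kappa+\tau_0}-\frac\gamma{\tau_0}.
\]
Hence the tangent $\ell$ of $\psi$ at $\tau_0$ satisfies $\ell(-\kappa)<0<\ell(-1)$. Equivalently, $\ell(\tau)=p_1(\kappa+\tau)+p_2(1+\tau)$ with $p_1,p_2>0$.

Let $\ell_{ij}$ be the affine function that interpolates $\psi$ at $\tau_i$ and $\tau_j$, or its tangent at $\tau_i$ if $i=j$. Write each $\bu\in\R^d$ as $\sum_j\bu_j$ with $\bu_j\in K_j$. Define the symmetric matrices $\bP_1,\bP_2$ by the identity
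\begin{equation}\label{eq:defP}
\bu^\top\bigl[(\kappa+\tau)\bP_1+(1+\tau)\bP_2\bigr]\bu=\sum_{i,j}\ell_{ij}(\tau)\langle\bu_i,\bu_j\rangle\qquad\text{for all }\bu,\tau .
\end{equation}
This is possible because $\kappa+\tau$ and $1+\tau$ form a basis of the affine functions. The right-hand side is unchanged by orthogonal maps that preserve each $K_j$. As all $\tau_j\to\tau_0$, it tends to $\ell(\tau)\|\bu\|^2$, so $\bP_i\to p_i\I$. This proves (c) and positive definiteness.

Let $J:=[\tau_0/2,2\tau_0]$. The ratio $\ell/\psi$ is less than one except at $\tau_0$, and it tends to zero at $0$ and $\infty$. Its supremum outside $J$ is therefore less than one. Since $\bP_i\preceq(1+o(1))p_i\I$, the matrix \eqref{eq:pencil} is positive definite outside $J$.

For $\tau\in J$, put $\bo z_j:=(\tau-\tau_j)\bu_j$. The interpolation error formula, with second divided differences, gives
\[
(1+\tau)(\kappa+\tau)\,\bu^\top\bH(\tau)\bu
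=\sum_{i,j}\psi[\tau,\tau_i,\tau_j]\langle\bo z_i,\bo z_j\rangle
=\psi[\tau,\tau_0,\tau_0]\Bigl\|\sum_j\bo z_j\Bigr\|^2+o(1)\sum_j\|\bo z_j\|^2,
\]
uniformly on $J$. Here $\psi[\tau,\tau_0,\tau_0]\ge\frac12\min_J\psi''>0$. Since the sum of the $K_j$ is direct, $\|\sum_j\bo z_j\|^2$ is at least a fixed positive multiple of $\sum_j\|\bo z_j\|^2$. The form is thus nonnegative, and it vanishes exactly when all $\bo z_j$ do. This proves (a).

By (a), $E\ge0$, with equality exactly when the range of each $\bPi_\tau$ lies in $\ker\bH(\tau)$. Theorem~\ref{thm:ridge} now gives (b).
\end{proof}

Two independent centered tasks have block-diagonal moments $\Sig$ and $\bC$. These are the invariant instances for the group that flips the sign of the second task. Write $\M=\M_{\mathrm{diag}}+\M_{\mathrm{off}}$, where $\M_{\mathrm{off}}$ maps the inputs of each task to the outputs of the other.

\begin{theorem}\label{thm:tasks}
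Let $m\ge3$ and $\delta>0$. There is a nonempty open set of instances of two independent tasks, each with $2m$ inputs and $m$ outputs, on which $\Sig$ has condition number less than $1+\delta$ and
\[
\|\M_{\mathrm{off}}\|_F^2>\bigl(\tfrac12-\delta\bigr)\|\M\|_F^2\qquad\text{for every }\M\in S .
\]
On the same set $\min F<0$, and the best block-diagonal map achieves less than a fraction $\frac2m+\delta$ of the optimal improvement $-\min F$ over the zero map.
\end{theorem}

\begin{proof}
Fix $0<\eta<1/m$ with $m\eta^2<\delta$. Choose bases of unit vectors $(\bo a_j)$ and $(\bo b_j)$ for the two output spaces, with $\langle\bo a_i,\bo a_j\rangle=\eta$ and $\langle\bo b_i,\bo b_j\rangle=-\eta$ for $i\ne j$. Apply Lemma~\ref{lem:packing} with $K_j:=\spn\{\bo a_j,\bo b_j\}$ and $\kappa<1+\delta$. By part (c), the moments are block diagonal.

Identify each $K_j$ with $\R^2$ through its basis. The inner product between different $K_j$ is then the nondegenerate form $\eta(\alpha\alpha'-\beta\beta')$. Consider a tuple $(U_j)$ as in part (b) with total dimension at least three. No $U_j$ is a plane, since this would force all the others to vanish. So at least three of them are lines. Any two of these lines are orthogonal to a third under the form, so they coincide in $\R^2$. Being orthogonal to each other, they satisfy $\alpha=\pm\beta$.

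Consequently, a minimizer of rank at least three has each nonzero $U_j$ spanned by $\bo a_j\pm\bo b_j$, with a common sign. These lines are not invariant, so block-diagonal minimizers have rank at most two. Exactly two minimizers $\M^\pm$ have the largest rank $m$. When the $\tau_j$ are close enough to $\tau_0$, all $\sigma(\tau_j)$ are nearly equal. Then $\M^\pm$ are the only maximizers of $\Sq\M$ on $S$, and block-diagonal elements of $S$ reach less than a fraction $\frac2m+\delta$ of this maximum.

As all $\tau_j\to\tau_0$, part (c) gives $\M^\pm\to\bo Q^\pm[r_1\I\ \ r_2\I]$ for some $r_1,r_2>0$. Here $\bo Q^\pm:=\frac12\sum_j(\bo a_j\pm\bo b_j)(\bo a_j\pm\bo b_j)^\top$ is a projection of rank $m$. The off-diagonal share of its squared Frobenius norm is
\[
\frac1{2m}\sum_{i,j}\langle\bo a_i,\bo a_j\rangle\langle\bo b_i,\bo b_j\rangle=\frac{1-(m-1)\eta^2}2>\frac12-\delta .
\]
Fix the $\tau_j$ close enough to $\tau_0$ that $\M^\pm$ satisfy the same strict inequality.

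Now lower the parameter to $\lambda'<\lambda$, so that $F_{\lambda'}(\M)=F_\lambda(\M)-(\lambda-\lambda')\Sq\M$. Recall that $F_\lambda\ge0$, with zero set $S$. Let $\mathcal E$ be the space of all matrices or of the block-diagonal ones, and let $\M'$ minimize $F_{\lambda'}$ on $\mathcal E$. Then
\[
\max_{\M\in S\cap\mathcal E}\Sq\M\ \le\ \frac{-F_{\lambda'}(\M')}{\lambda-\lambda'}\ \le\ \Sq{\M'} .
\]
By stability, $\M'$ accumulates in $S\cap\mathcal E$ as $\lambda'\uparrow\lambda$. Hence the middle term converges to the left one, and unrestricted minimizers approach $\{\M^+,\M^-\}$. Both conclusions therefore hold for some $\lambda'$. By stability, they hold on a neighborhood of that instance.
\end{proof}

The same lemma shows how rich the set of optimal functions can be.

\begin{theorem}\label{thm:universal}
Let $\kappa\in(1,2]$ and $\lambda>0$. For every compact real algebraic set $Z$, there is an instance with $\Sig=\diag(\I,\kappa\I)$ such that $Z$ is homeomorphic to an open and closed subset of $S$.
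\end{theorem}

\begin{proof}
Homogenizing the equations of $Z$ gives a real projective variety whose affine part is $Z$. This part is open, and it is closed by compactness. After a Veronese embedding, the variety has the form
\[
Z'=\{[\bu]\in\mathbb{RP}^{n-1}:\ \bu^\top\bo T_i\bu=0\text{ for }i\in[r]\}.
\]
It suffices to realize $Z'$. Choose isometries $\bo V_1,\dots,\bo V_{r+2}:\R^n\to\R^{n(r+2)}$ with
\[
\bo V_1^\top\bo V_2=\eta\I,\qquad \bo V_2^\top\bo V_{2+i}=\eta\I,\qquad \bo V_1^\top\bo V_{2+i}=\eta\bo T_i,\qquad \bo V_{2+i}^\top\bo V_{2+j}=\bo0\quad(i\ne j).
\]
For small $\eta>0$ this block Gram matrix is positive definite. So the isometries exist, and their ranges $K_j$ form a direct sum. Apply Lemma~\ref{lem:packing}. The bijection in part (b) is continuous on a compact space, so it is a homeomorphism.

The tuples with dimensions $(1,n-1,1,\dots,1)$ form an open and closed subset. For such a tuple, write $U_1=\spn\{\bo V_1\bu\}$. Orthogonality to $U_1$ forces $U_2=\bo V_2(\bu^\perp)$. Orthogonality to $U_2$ forces $U_{2+i}=\spn\{\bo V_{2+i}\bu\}$. The remaining conditions $U_1\perp U_{2+i}$ read $\bu^\top\bo T_i\bu=0$. This subset is therefore homeomorphic to $Z'$.
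\end{proof}

By the Nash--Tognoli theorem \citep{bcr}, every connected closed smooth manifold is thus homeomorphic to a component of some $S$.

\subsection{Many Independent Copies of One Task}

Training a single network on $k$ independent copies of a centered task gives the moments $(\Sig\otimes\I_k,\bC\otimes\I_k)$. Let $F_k$ be the resulting objective. Block-diagonal maps show that $\min F_k$ is subadditive, and $\min F_k\ge-k\tr(\bC\Sig^{-1}\bC^\top)$. Hence
\[
v(\Sig,\bC):=\lim_{k\to\infty}\frac{\min F_k}k=\inf_k\frac{\min F_k}k
\]
exists and is finite. For $\Sig=\I$, the separation in the proof of Theorem~\ref{thm:commuting} gives $v=\min F_1$.

\begin{theorem}\label{thm:uncomputable}
Fix rational numbers $\lambda>0$ and $\kappa\in(1,2]$. No algorithm takes $n$, a matrix $\bC\in\mathbb Q^{n\times2n}$, and a rational $\delta>0$, and returns $v(\diag(\I_n,\kappa\I_n),\bC)$ to within $\delta$.
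\end{theorem}

We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.

\begin{theorem}[\citealp{ji}]\label{thm:mip}
An algorithm maps each Turing machine to integers $N,A$ and a set of \emph{conflicts}, which are ordered pairs of elements of $[N]\times[A]$, with the following properties.
\begin{enumerate}
\item[(a)] If the machine halts, there are projections $\X_{ia}$ on some $\R^k$ such that $\sum_a\X_{ia}=\I$ for all $i$, and $\X_s\X_t=\bo0$ for every conflict $(s,t)$.
\item[(b)] If it does not halt, then for every $k$, all positive semidefinite $k\times k$ matrices with $\sum_a\X_{ia}=\I$ for all $i$ satisfy $\sum_{\mathrm{conflicts}}\tr(\X_s\X_t)\ge k/2$.
\end{enumerate}
\end{theorem}

The conflicts are the losing question--answer pairs of their synchronous game, on pairs of questions that are asked with positive probability. Part (a) is the perfect finite-dimensional synchronous strategy, with complex space regarded as real space. Part (b) is the soundness bound $1/2$, applied to strategies on a maximally entangled state.

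Form a graph whose vertices are the elements of $[N]\times[A]$ that do not conflict with themselves. Join two distinct vertices if they conflict or have the same first coordinate. The next lemma is a routine rounding argument, given in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
If the machine does not halt, there is $\eta>0$ with the following property for all $k$. If $k\times k$ matrices $\bo0\preceq\X_s\preceq\I$ satisfy $\tr(\X_s\X_t)\le\eta k$ on every edge, then $\sum_s\tr\X_s\le(N-\eta)k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:uncomputable}]
Let the graph have $n$ vertices. If $n=0$, the machine does not halt, so assume $n\ge1$. Choose a basis of unit vectors $\bo a_s\in\R^n$, with algebraic entries, whose inner products are $1/(2n)$ on edges and zero on non-edges. Put $K_s:=\spn\{\bo a_s\}$.

Call a tuple of distinct positive rationals $(\tau_s)$ \emph{admissible} if \eqref{eq:defP} gives $\bP_1,\bP_2\succ0$. It then defines $\Sig$, $\bC$, and $\bH$ as in Lemma~\ref{lem:packing}, and \eqref{eq:defP} gives $\bo a_s^\top\bH(\tau_s)\bo a_s=0$. Let $\omega_-$ and $\omega_+$ be the smallest and largest of the numbers $c\tau_s^{-\gamma}$. For $\epsilon>0$, put $v_\epsilon:=v(\Sig,\sqrt{1+\epsilon}\,\bC)$. The matrix \eqref{eq:H} for $k$ copies of this scaled instance is
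\[
\bH_\epsilon(\tau)=(1+\epsilon)\,\bH(\tau)\otimes\I_k-\epsilon c\tau^{-\gamma}\I .
\]

\emph{The machine halts.} Take the $\X_s$ of Theorem~\ref{thm:mip}(a). Those that conflict with themselves vanish. The projections $\bo a_s\bo a_s^\top\otimes\X_s$ are mutually orthogonal, because $\X_s\X_t=\bo0$ on edges and $\bo a_s\perp\bo a_t$ on non-edges. Their ranks sum to $Nk$. Give them the labels $\tau_s$ and give the complement the label $\infty$. This shows that
\begin{equation}\label{eq:halt}
v_\epsilon\le-\epsilon N\omega_-\qquad\text{for every admissible tuple and every }\epsilon>0 .
\end{equation}

\emph{The machine does not halt.} Take $\eta$ from Lemma~\ref{lem:round}. Fix rationals $\tau_s$ so close to $\tau_0$ that Lemma~\ref{lem:packing} applies and $(N-\eta)\omega_+<N\omega_-$. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $k$.

Let $\bPi$ be an optimal resolution for $\bH_\epsilon$, and let $\bu$ be a unit vector in the range of some $\bPi_\tau$ with $\tau<\infty$. Then $\bu^\top\bH_\epsilon(\tau)\bu\le0$, since otherwise moving $\bu$ to the label $\infty$ would lower the cost. With $\bo G(\tau):=\tau^\gamma\bH(\tau)/c$, this gives
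\[
\bu^\top(\bo G(\tau)\otimes\I_k)\bu\le\epsilon .
\]
The function $\bo G$ is continuous and tends to $\I$ at $0$ and $\infty$. It is positive definite except at the $\tau_s$, where it is positive semidefinite with kernel $K_s$. Hence $\tau$ is within $o(1)$ of some $\tau_s$, and $\bu$ is within $o(1)$ of $K_s\otimes\R^k$.

Let $\bo Q_s$ be the sum of the $\bPi_\tau$ with $\tau$ near $\tau_s$. Put $\X_s:=(\bo a_s\otimes\I_k)^\top\bo Q_s(\bo a_s\otimes\I_k)$, so that $\bo0\preceq\X_s\preceq\I$. Summing over a basis adapted to $\bPi$ gives $\|(\I-\bo a_s\bo a_s^\top\otimes\I_k)\bo Q_s\|_F^2=o(1)k$. Therefore
\[
\|\bo Q_s-\bo a_s\bo a_s^\top\otimes\X_s\|_F=o(1)\sqrt k .
\]
For $s\ne t$ we have $\tr(\bo Q_s\bo Q_t)=0$, and so $\langle\bo a_s,\bo a_t\rangle^2\tr(\X_s\X_t)=o(1)k$. Lemma~\ref{lem:round} now gives $\sum_s\tr\bo Q_s\le(N-\eta+o(1))k$. Since $\bH\succeq0$, we obtain
\[
v_\epsilon\ge-\epsilon\bigl((N-\eta)\omega_++o(1)\bigr).
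\]
Thus \eqref{eq:halt} fails for this tuple and all small $\epsilon$.

\emph{The reduction.} All matrices above have computable algebraic entries, so admissibility is decidable. Since $\Sig\succeq\I$, Theorem~\ref{thm:ridge} gives
\[
|v(\Sig,\bC)-v(\Sig,\bC')|\le n(\|\bC\|+\|\bC'\|)\|\bC-\bC'\| .
\]
An algorithm for rational data would therefore approximate every $v_\epsilon$ with rational $\epsilon$. We could then enumerate admissible tuples, rational $\epsilon$, and accuracies, and stop upon certifying $v_\epsilon>-\epsilon N\omega_-$. This procedure stops exactly when the machine does not halt. Running it alongside the machine would decide the halting problem.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:ridge} explains why independent tasks can help each other. Within one task, the output directions that suit different ridge parameters need not be orthogonal, so the network cannot use all of them. A second task supplies extra dimensions in which they can be made orthogonal. In Theorem~\ref{thm:tasks}, the inner products $\eta$ and $-\eta$ simply cancel. With whitened inputs, all ridge solutions share their left singular vectors, and there is nothing to gain.

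The broken symmetry does not help prediction. If $\overline\M$ is the group average of $\M$, the data term at $\M$ exceeds that at $\overline\M$ by $\mathbb E\|(\M-\overline\M)\bo x\|^2$, an instance of the identity of \citet{elesedy}. The network accepts this error because it saves more in weight norm.

Our results have limits. The open sets in our constructions may be small, and so may the rate $\beta$ in Corollary~\ref{cor:random}. The almost white examples lie near the threshold at which the minimizer collapses to zero. There the change in the predictor is large, but the absolute gain in the objective is small. We do not show that gradient descent reaches these minimizers, and Corollary~\ref{cor:nonlinear} does not cover ReLU.

\section{Conclusion}
\label{sec:conclusion}

We determined the output symmetries that weight decay is guaranteed to preserve in deep linear networks on generic invariant data: the multiplicity-free ones and the scalar ones. Every other symmetry is broken on an open set of data, and translation symmetry is broken with high probability for long random multichannel signals. An arbitrarily small departure from white inputs already couples independent tasks, realizes every compact real algebraic set among the minimizers, and makes the optimal loss per copy uncomputable.

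\appendix
\section{Proof of Lemma~\ref{lem:wells}}
\label{app:gauss}

\begin{proof}
Since $0<\gamma<1$, we have
\[
c\tau^{-\gamma}=\int_0^\infty\frac{d\mu(s)}{s+\tau},\qquad d\mu(s):=\frac{c\sin(\pi\gamma)}\pi\,s^{-\gamma}\,ds .
\]
Put $r(s):=(s+1)(s+2)(s+3)$ and $d\nu:=d\mu/r^2$. The measure $\nu$ has finite moments of orders $0,\dots,5$. Let $p$ be the monic cubic that is $\nu$-orthogonal to all polynomials of degree at most two. By the theory of Gaussian quadrature \citep[Chapter~3]{szego}, which uses only these moments, $p$ has distinct roots $s_1,s_2,s_3>0$. Moreover, there are $\nu_i>0$ with $\int g\,d\nu=\sum_i\nu_ig(s_i)$ for every polynomial $g$ of degree at most five.

For $0<\tau<\infty$, the function
\[
g(s):=\frac1{s+\tau}\Bigl(r(s)^2-\frac{r(-\tau)^2}{p(-\tau)^2}\,p(s)^2\Bigr)
\]
is such a polynomial, because the expression in parentheses vanishes at $s=-\tau$. With $\alpha_i:=\nu_ir(s_i)^2$, the quadrature formula reads
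\[
h(\tau)=\frac{r(-\tau)^2}{p(-\tau)^2}\int_0^\infty\frac{p(s)^2}{s+\tau}\,d\nu(s).
\]
The integral is finite and positive. Hence $h\ge0$, and its finite zeros are exactly $1,2,3$. The definition of $h$ gives $h(\infty)=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:round}}
\label{app:round}

\begin{proof}
Suppose that the claim fails along a sequence $\eta\to0$, and let $o(1)$ refer to this sequence. Set $\X_s:=\bo0$ for the elements that are not vertices, and put $\bo Y_i:=\sum_a\X_{ia}$. Distinct vertices with first coordinate $i$ are adjacent, and $\X_s^2\preceq\X_s$. Hence $\tr\bo Y_i^2\le\tr\bo Y_i+o(1)k$, and
\[
\sum_i\|\bo Y_i-\I\|_F^2\le Nk-\sum_s\tr\X_s+o(1)k\le o(1)k .
\]
Define $\bo T_i:=\max(\bo Y_i,\I)^{-1/2}$ by functional calculus. Then $\bo T_i\bo Y_i\bo T_i=\min(\bo Y_i,\I)\preceq\I$. Both $\bo T_i-\I$ and $\I-\bo T_i\bo Y_i\bo T_i$ have Frobenius norm at most $\|\bo Y_i-\I\|_F$.

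Put $\X'_{ia}:=\bo T_i\X_{ia}\bo T_i$, and add $\I-\bo T_i\bo Y_i\bo T_i$ to $\X'_{i1}$. These matrices are positive semidefinite, satisfy $\sum_a\X'_{ia}=\I$, and differ from the $\X_{ia}$ by $o(1)\sqrt k$ in Frobenius norm. Every conflict is an edge or involves an element with $\X_s=\bo0$. Therefore $\sum_{\mathrm{conflicts}}\tr(\X'_s\X'_t)=o(1)k$, which contradicts Theorem~\ref{thm:mip}(b).
\end{proof}

\end{document}
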